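\documentclass[conference,final]{IEEEtran}

\usepackage[reqno]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\Qm}{{\bf Q}}
\newcommand{\Tm}{{\bf T}}
\newcommand{\Xm}{{\bf X}}
\newcommand{\Ym}{{\bf Y}}
\newcommand{\qv}{{\bf q}}
\newcommand{\tv}{{\bf t}}
\newcommand{\yv}{{\bf y}}
\newcommand{\Bc}{{\cal B}}
\newcommand{\Gc}{{\cal G}}
\newcommand{\Pc}{{\cal P}}
\newcommand{\Rc}{{\cal R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{On a One-Lemma Proof of the Koyluoglu--El~Gamal Secrecy Rate
Region for the Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the inner bound of Koyluoglu and
El~Gamal for the two-user discrete memoryless interference channel with
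an external eavesdropper, where the encoders may use private randomness.
The proof rests on one lower bound for the output entropy of a random
code, which follows from Jensen's inequality. Applied to a legitimate
receiver, the bound gives reliability. Applied to the eavesdropper, it
gives secrecy. Typical sequences, error events, Fano's inequality and a
separate resolvability theorem are not needed. The argument covers the
entire region, and it yields strong secrecy in place of the weak secrecy
originally claimed. It also applies to the Gaussian channel with Gaussian
layers and jamming.
\end{abstract}


\section{Introduction}

In this work, we revisit the two-user interference channel whose messages
must be hidden from an external eavesdropper. Koyluoglu and
El~Gamal~\cite{KE08} gave an achievable region for this model by combining
random binning~\cite{Wyner}, channel prefixing~\cite{CK} and message
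splitting~\cite{HK}. Their code has six layers, four of which are decoded
at each receiver. The region is stated without proof in~\cite{KE08}. The
proof in the journal version~\cite{KE11} uses joint typicality decoding,
and verifies the reliability and the secrecy constraints in an appendix.

The region can also be reached with later tools for the multiple-access
wire-tap channel. Secrecy can be obtained from a bound on the size of the
eavesdropper's list~\cite{CKV}, or from multiple-access
resolvability~\cite{YA,FBS,HC,XWC}. In either case the secrecy estimate is
paired with a second random coding argument, which proves the
multiple-access coding theorem for the receivers. The framework
of~\cite{OSRB} likewise uses two estimates, one for decoding and one for
the independence of bin indices.

We use the code of~\cite{KE08} and analyze it with a single estimate. One
way to describe a channel output is to name the codewords sent in some set
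of layers, and to treat the other layers as noise.
Lemma~\ref{lem:entropy} states that, if one set gives a strictly cheaper
description than all the others, then the cost of this description equals
the output entropy up to an exponentially small error. The inequalities
that define the region say which set is the cheapest. After a small change
of the rates, the cheapest set at a receiver contains the layers that
carry its message, so the message can be decoded. At the eavesdropper,
given the messages, the cheapest set is empty, so nothing leaks. The proof
of the lemma is essentially that of a resolvability bound. Hence the
saving is the whole of the decoding analysis, which is replaced by one use
of the chain rule. Apart from elementary facts on entropy and
expectations, the proof of the main theorem quotes no result.

The lemma is closely related to earlier work. Bandemer, El~Gamal and
Kim~\cite[Lemma~1]{BEK} found the limit of the normalized output entropy
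of a random code as a minimum of this kind. They used it for a converse,
and proved achievability by typicality. Moving the average over the unsent
codewords inside a logarithm is the step used for one codebook by Hou and
Kramer~\cite[Eq.~(9)]{HouKramer}, in the line of work of
Hayashi~\cite{Hayashi}. Yassaee, Aref and Gohari~\cite{YAG} apply Jensen's
inequality in a similar way to error probabilities. The fractional moment
in our proof is Gallager's device~\cite{Gallager}, and the picture of
competing terms in a partition function is familiar from statistical
physics~\cite{Merhav}. The two extreme cases of the lemma amount to the
known coding and resolvability theorems for the multiple-access channel.
What we add is one short proof that covers these and the intermediate
cases without normalization, and the deduction of the whole region from
it.

Section~II fixes the model. Section~III states and proves the result for
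discrete memoryless channels. Section~IV carries the proof over to the
Gaussian case, and Section~V concludes the paper.


\section{System Model}

The discrete memoryless interference channel with an external eavesdropper
(IC-EE) is a transition law $p(y_1,y_2,y_e|x_1,x_2)$ on finite alphabets,
applied independently in each of $n$ channel uses.\footnote{Bold letters
denote sequences of length $n$, and $p$ evaluated at sequences denotes the
product over the $n$ coordinates. Logarithms are to base $2$, and
$[x]^+\triangleq\max\{0,x\}$. For a set $A$ of indices we write
$T_A\triangleq(T_i)_{i\in A}$, $r(A)\triangleq\sum_{i\in A}r_i$ and
$N_A\triangleq\prod_{i\in A}N_i$.}
A code consists of the following, for $k=1,2$.

$1$) A message $W_k$, uniform on $\{1,\dots,M_k\}$. The two messages are
independent, and we write $W=(W_1,W_2)$.

$2$) An encoder that produces $\Xm_k$ from $W_k$ and from private
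randomness. (Random encoding is implicit in the scheme of~\cite{KE08} and
explicit in~\cite{KE11}.)

$3$) A decoder that estimates $W_k$ from $\Ym_k$, with average error
probability $P_{e,k}$.

A pair $(R_1,R_2)$ is achievable if there are codes with
$\frac1n\log M_k\to R_k$, $P_{e,k}\to0$, and
\begin{equation}\label{eq:weak}
R_1+R_2-\tfrac1n H(W|\Ym_e)\to 0 .
\end{equation}
The closure of the set of achievable pairs is
$\mathbb{C}^{\textrm{IC-EE}}$. We call a pair \emph{strongly achievable}
if the codes can be chosen so that $P_{e,1}$, $P_{e,2}$ and $I(W;\Ym_e)$
all decay exponentially in $n$. This implies (\ref{eq:weak}), because
$H(W|\Ym_e)=\log(M_1M_2)-I(W;\Ym_e)$.

\subsection{The Gaussian Channel in Standard Form}

The Gaussian model (GIC-EE) has outputs
\begin{align*}
Y_1&=X_1+\sqrt{c_{21}}\,X_2+\xi_1,\\
Y_2&=\sqrt{c_{12}}\,X_1+X_2+\xi_2,\\
Y_e&=\sqrt{c_{1e}}\,X_1+\sqrt{c_{2e}}\,X_2+\xi_e,
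\end{align*}
with standard normal noises $\xi_1,\xi_2,\xi_e$. Every transmitted
sequence must satisfy $\|\Xm_k\|^2\le nP_k$, where $P_k>0$. The secrecy
capacity region is $\mathbb{C}^{\textrm{GIC-EE}}$.


\section{The Discrete Memoryless Interference Channel with an External
Eavesdropper}

We first recall the region. Transmitter~$1$ owns the layers
$T_1,T_2,T_3$ and transmitter~$2$ owns $T_4,T_5,T_6$. In the notation
of~\cite{KE08} these are $C_1,S_1,O_1$ and $C_2,S_2,O_2$. Let $\Pc$
consist of the distributions on finite sets of the form
\begin{multline*}
p(q)\prod_{i=1}^6p(t_i|q)\;p(x_1|t_1,t_2,t_3,q)\\
\times p(x_2|t_4,t_5,t_6,q)\,p(y_1,y_2,y_e|x_1,x_2).
\end{multline*}
The layers associated with the three outputs are
$$D_1\triangleq\{1,2,4,6\},\quad D_2\triangleq\{1,3,4,5\},$$
and $D_e\triangleq\{1,\dots,6\}$. We write $a_i$ for the message rate
$R_{T_i}$ of layer $i$, and $b_i$ for its randomization rate $R^x_{T_i}$.

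\begin{definition}\label{def:R}
For $p\in\Pc$, $\Rc(p)$ is the closure of the set of pairs
$(a_1+a_2,\,a_4+a_5)$, where $a,b\in[0,\infty)^6$, $a_3=a_6=0$, and
\begin{align}
(a+b)(S)&\le I(T_S;Y_k|T_{D_k\setminus S},Q),
 &&\forall S\subseteq D_k,\label{eq:rx}\\
b(S)&\le I(T_S;Y_e|T_{D_e\setminus S},Q),
 &&\forall S\subseteq D_e.\label{eq:eve}
\end{align}
Here (\ref{eq:rx}) is required for $k=1,2$, and (\ref{eq:eve}) must hold
with equality for $S=D_e$.
\end{definition}

This collects Definitions~1--4 of~\cite{KE08}, with each complement
written out within the set of layers concerned. The first assertion below
is the main theorem of~\cite{KE08}.

\begin{theorem}\label{thm:main}
For every discrete memoryless IC-EE, the closure of
$\bigcup_{p\in\Pc}\Rc(p)$ is contained in $\mathbb{C}^{\textrm{IC-EE}}$.
Moreover, each of its points is a limit of strongly achievable pairs.
\end{theorem}

\subsection{The Output Entropy of a Random Code}

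Fix $p\in\Pc$ and positive integers $N_1,\dots,N_6$. Draw
$\Qm\sim p(\qv)$. Given $\Qm$, draw all the words
$\Tm_i(j)\sim p(\tv_i|\Qm)$, $1\le j\le N_i$, independently. The codebook
$\Bc$ consists of $\Qm$ and these words. Independently of $\Bc$, choose
independent uniform indices $J_i\in\{1,\dots,N_i\}$, and put
$\Tm_i\triangleq\Tm_i(J_i)$. Each transmitter passes its three words
through its memoryless prefix channel and sends the result. The sequences
$(\Qm,\Tm_1,\dots,\Tm_6,\Ym_1,\Ym_2,\Ym_e)$ are then i.i.d.\ over time,
with law $p$.

For $k\in\{1,2,e\}$, let $\Bc_k$ consist of $\Qm$ and the words of the
layers in $D_k$. In particular, $\Bc_e=\Bc$. For $A\subseteq D_k$ and a
rate vector $r$, define the cost
$$F_k(A;r)\triangleq r(A)+H(Y_k|T_A,Q).$$

\begin{lemma}\label{lem:entropy}
Let $k\in\{1,2,e\}$ and $\frac1n\log N_i\to r_i$. Suppose that $A^*$ is
the unique minimizer of $F_k(\cdot\,;r)$ among the subsets of $D_k$. Then,
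for some $c>0$ and all large $n$,
$$H(\Ym_k|\Bc_k)\ge\log N_{A^*}+nH(Y_k|T_{A^*},Q)-2^{-cn}.$$
\end{lemma}

\begin{IEEEproof}
Write $D=D_k$, $Y=Y_k$ and $\Ym=\Ym_k$. Given $\Bc_k$ and $J_D$, the words
sent in the layers outside $D$ are independent with laws $p(\tv_i|\Qm)$.
So the law of $\Ym$ given $\Bc_k$ is
$$P(\yv|\Bc_k)=\frac1{N_D}\sum_{j}p(\yv|\Tm_D(j),\Qm),$$
where $j=(j_i)_{i\in D}$ and $\Tm_D(j)=(\Tm_i(j_i))_{i\in D}$.

Condition on $\Gc=(J_D,\Qm,\Tm_D,\Ym)$. The unsent words remain
independent with laws $p(\tv_i|\Qm)$. If $j$ agrees with $J_D$ exactly on
the set $A$, then averaging over these words gives
$$\E\big[p(\Ym|\Tm_D(j),\Qm)\,\big|\,\Gc\big]=p(\Ym|\Tm_A,\Qm),$$
since the layers are independent given $Q$. There are at most $N_D/N_A$
such tuples $j$. Therefore
$$\E\big[P(\Ym|\Bc_k)\,\big|\,\Gc\big]\le\sum_{A\subseteq D}Z_A,\quad
Z_A\triangleq\frac{p(\Ym|\Tm_A,\Qm)}{N_A},$$
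and each $Z_A$ is positive almost surely. Jensen's inequality gives
\begin{align}
H(\Ym|\Bc_k)&=-\E\log P(\Ym|\Bc_k)\ge-\E\log\sum_{A}Z_A\nonumber\\
&=-\E\log Z_{A^*}
-\E\log\Big(1+\sum_{A\ne A^*}\frac{Z_A}{Z_{A^*}}\Big).\label{eq:jensen}
\end{align}
The first term is $\log N_{A^*}+nH(Y|T_{A^*},Q)$.

For $0<s\le1$ and $u_A\ge0$, subadditivity of $x^s$ gives
$s\ln(1+\sum u_A)\le\ln(1+\sum u_A^s)\le\sum u_A^s$. It is thus enough to
find one $s$ for which every $\E(Z_A/Z_{A^*})^s$, $A\ne A^*$, decays
exponentially. As the sequences are i.i.d., the $n$th root of this moment
tends to $\E\,2^{sU_A}$, where
$$U_A\triangleq r(A^*)-r(A)+\log\frac{p(Y|T_A,Q)}{p(Y|T_{A^*},Q)}.$$
The function $s\mapsto\E\,2^{sU_A}$ equals $1$ at $s=0$. Its derivative
there is $\ln2$ times
$$\E\,U_A=F_k(A^*;r)-F_k(A;r)<0.$$
Hence any sufficiently small $s>0$ works for all $A\ne A^*$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

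Fix $p$, $a$ and $b$ as in Definition~\ref{def:R}, and let $\delta>0$.

\emph{1) Choice of the rates.} Put $S=D_k\setminus A$ and write each
mutual information as a difference of two entropies. Conditions
(\ref{eq:rx}) and (\ref{eq:eve}) become
\begin{align}
F_k(D_k;a+b)&\le F_k(A;a+b),&&\forall A\subseteq D_k,\label{eq:rx2}\\
F_e(\emptyset;b)=F_e(D_e;b)&\le F_e(A;b),
 &&\forall A\subseteq D_e.\label{eq:eve2}
\end{align}
We lower the message rates and raise the randomization rates. Let
$a_i'=[a_i-4\delta]^+$. Choose $b_i'\in(b_i,b_i+\delta)$ so that, for each
$k=1,2$, the values $F_k(A;a'+b')$, $A\subseteq D_k$, are distinct. This
only requires $b'$ to avoid finitely many hyperplanes. Let $A_k$ be the
minimizer of $F_k(\cdot\,;a'+b')$. We have two facts.

(i) \emph{The empty set is the unique minimizer of $F_e(\cdot\,;b')$.} By
(\ref{eq:eve2}) it is a minimizer for $b$, and passing to $b'$ raises the
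cost of every other set.

(ii) \emph{For $k=1,2$, the set $A_k$ contains every $i\in D_k$ with
$a_i'>0$.} Otherwise, within $S=D_k\setminus A_k$, one message rate has
dropped by $4\delta$, while at most four randomization rates have risen,
each by less than $\delta$. Then $(a'+b')(S)<(a+b)(S)$, and
(\ref{eq:rx2}) gives $F_k(D_k;a'+b')<F_k(A_k;a'+b')$, a contradiction.

Now use the random code above, with layer $i$ divided into
$K_i=\lceil2^{na_i'}\rceil$ bins of $L_i=\lceil2^{nb_i'}\rceil$ words, so
that $N_i=K_iL_i$. The message $W_1$ is the pair of bin indices in layers
$1$ and $2$, and $W_2$ is the pair in layers $4$ and $5$. Layers $3$ and
$6$ have one bin each. The positions within the bins are chosen uniformly
and privately by the transmitters. Below, $n$ is large and $c>0$ is a
constant that is valid for all three uses of Lemma~\ref{lem:entropy}.

\emph{2) Reliability.} A layer with $a_i'=0$ has a single bin. So, by
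(ii), $W_k$ is a function of $J_A$, where $A=A_k$. Hence
\begin{align*}
H(W_k|\Ym_k,\Bc)&\le H(J_A|\Ym_k,\Bc_k)\\
&=\log N_A+H(\Ym_k|J_A,\Bc_k)-H(\Ym_k|\Bc_k)\\
&\le\log N_A+nH(Y_k|T_A,Q)-H(\Ym_k|\Bc_k)\\
&\le2^{-cn}.
\end{align*}
The third line holds because $(J_A,\Bc_k)$ determines $(\Tm_A,\Qm)$. The
last line is Lemma~\ref{lem:entropy} with $r=a'+b'$.

\emph{3) Secrecy.} Given $W=w$, the six selected bins together with $\Qm$
form a random code of the same kind, with sizes $L_i$. The other bins have
no influence on $\Ym_e$. By (i), Lemma~\ref{lem:entropy} applies to this
code with $r=b'$ and $A^*=\emptyset$, and it gives
$H(\Ym_e|W,\Bc)\ge nH(Y_e|Q)-2^{-cn}$. Also,
$H(\Ym_e|\Bc)\le H(\Ym_e|\Qm)=nH(Y_e|Q)$. Subtracting,
$$I(W;\Ym_e|\Bc)\le2^{-cn}.$$

\emph{4) Choice of the codebook.} By averaging, there is a fixed codebook
for which
\begin{equation}\label{eq:sum}
H(W_1|\Ym_1)+H(W_2|\Ym_2)+I(W;\Ym_e)\le3\cdot2^{-cn}.
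\end{equation}
Let each receiver output its most likely message. If the largest
probability of a distribution is $m$, then its entropy is at least
$-\log m\ge1-m$. Thus $P_{e,k}\le H(W_k|\Ym_k)$, and
$(a_1'+a_2',\,a_4'+a_5')$ is strongly achievable. Letting $\delta\to0$ and
taking closures completes the proof.\hfill$\blacksquare$


\section{The Gaussian Interference Channel with an External Eavesdropper}

In this section, we show that the same proof gives the Gaussian region
of~\cite{KE08}. Let $\Pc_1$ consist of the following distributions. The
variable $Q$ takes finitely many values. Given $Q$, the layers
$T_1,\dots,T_6$ and two jamming signals $V_1,V_2$ are independent centered
Gaussian variables, whose variances may depend on $Q$. The inputs are
$$X_1=T_1+T_2+T_3+V_1,\quad X_2=T_4+T_5+T_6+V_2,$$
and they satisfy $\E X_k^2\le P_k$. The set $\Rc(p)$ is given by
Definition~\ref{def:R}.

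\begin{corollary}
The closure of $\bigcup_{p\in\Pc_1}\Rc(p)$ is contained in
$\mathbb{C}^{\textrm{GIC-EE}}$, and each of its points is a limit of
strongly achievable pairs.
\end{corollary}

\begin{IEEEproof}
Read the output laws as densities and the output entropies as differential
entropies, all of which are finite. Choose $a'$ and $b'$ as in Step~1.
Then multiply every $T_i$ and $V_k$ by a factor slightly below $1$. The
costs vary continuously, so the three unique minimizers do not change, and
now $\E X_k^2<P_k$.

Given $(T_A,Q)$, the output $Y_k$ is Gaussian with some variance
$\sigma_A^2(Q)\ge1$. Hence
$$-\ln p(Y_k|T_A,Q)=\tfrac12\ln\big(2\pi\sigma_A^2(Q)\big)+\tfrac12G_A^2,$$
with $G_A$ standard normal. It follows that $\E\,2^{sU_A}$ is finite, and
so differentiable, near $s=0$. Lemma~\ref{lem:entropy} and Steps~2 and~3
therefore hold as written.

It remains to enforce the power constraints. Let $\Theta$ be the indicator
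that $\|\Xm_k\|^2>nP_k$ for some $k$. Over the ensemble, $\Xm_k$ is
i.i.d., and its marginal is a finite mixture of Gaussians. By the Chernoff
bound, $\Pr\{\Theta=1\}$ is exponentially small. Adding this probability
to the sum in (\ref{eq:sum}) before averaging, we obtain a fixed codebook
for which $\eta=\Pr\{\Theta=1\}$ is exponentially small as well.

Let a transmitter send zeros whenever its sequence violates its
constraint, and keep the same decoders. The outputs are unchanged when
$\Theta=0$, so each error probability grows by at most $\eta$. The new
observation $\Ym_e'$ of the eavesdropper satisfies
\begin{align*}
I(W;\Ym_e')&\le H(\Theta)+I(W;\Ym_e'|\Theta)\\
&\le H(\Theta)+I(W;\Ym_e|\Theta)+\eta\log(M_1M_2)\\
&\le I(W;\Ym_e)+2H(\Theta)+\eta\log(M_1M_2).
\end{align*}
This is exponentially small. Letting $\delta\to0$ and taking closures
finishes the proof.
\end{IEEEproof}


\section{Conclusion}

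In this work, we have derived the secrecy rate region of Koyluoglu and
El~Gamal from one estimate on the output entropy of a random code. The
rate constraints determine, at each of the three outputs, which set of
layers describes that output most cheaply. Once this set is known,
reliability and secrecy both follow from the chain rule. The same region
is thereby obtained under strong secrecy, for discrete memoryless channels
and for Gaussian channels with Gaussian layers.


\end{document}
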